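# How to Escape Degenerate Sharp Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for finding flat minima of nonconvex losses usually require the minima to form a manifold on which the Polyak–Łojasiewicz (PL) inequality holds. This hypothesis fails at the low-rank solutions for which flatness is known to give recovery. We remove it and determine the cost of doing so.

For every loss with Lipschitz derivatives up to order three, we find a point of loss at most $\epsilon^2$ at which no direction lowers the trace of the Hessian faster than $\sqrt\epsilon$ without raising the loss. The algorithm uses $\tilde O(\epsilon^{-13/6})$ first-order queries in any dimension, and we prove that every randomized algorithm needs $\Omega(\epsilon^{-13/6})$.

We then ask when one can approach an exact minimum at which the trace is stationary, and we find a sharp threshold. If the loss grows like $\nu\cdot\mathrm{dist}^p$ away from its minima with $p<4$, the complexity at a fixed flatness tolerance is $\tilde\Theta(\nu^{-2/(4-p)})$. At $p=4$ it is exponential in the dimension, even if the minima form a straight line.

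## 1 Introduction

An overparametrized loss $f:\mathbb R^d\to\mathbb R$ has many global minima, and much evidence suggests that those with a small trace of the Hessian predict better. Ahn, Jadbabaie and Sra [1] made this a question of complexity. They defined $(\epsilon,\sqrt\epsilon)$-flat minima, showed that gradients at randomly perturbed points find one in $O(\epsilon^{-3})$ steps, and asked for lower bounds and for refinements of their definition.

Their analysis needs the minima to be nondegenerate, as do related studies of label noise, sharpness-aware minimization and Polyak steps [2, 3, 4]. In this work we drop that requirement, and

- *(i)* determine the optimal complexity of reducing sharpness when nothing is assumed about the set of minima, and
- *(ii)* determine how much degeneracy the original goal of [1] can tolerate.

We first explain why the degenerate case matters.

### 1.1 Why Degenerate Minima?

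- *Smoothness does not exclude them.* It is remarked in [1] that the PL inequality follows from four continuous derivatives. This is not so. If the label in their example $(x_1x_2-1)^2$ is changed to $0$, the flattest minimum is the origin. Two lines of minima cross there, and the loss grows quartically along the diagonal.
- *Flat minima that generalize are degenerate.* A main motivation in [1] is that the flattest minima recover low-rank matrices [5]. The PL inequality fails at these solutions (Example 1).
- *Near-degeneracy is also costly.* The bounds of [1] treat the PL constant and the derivatives of the gradient-flow limit map as constants. They are not uniform near a singular point.

### 1.2 Overview of Our Main Results

Informally, [1] calls a minimum flat if its trace cannot be lowered locally without raising the loss. Without a manifold, this has two readings. A *flat point* is a point of small loss that satisfies the condition to first order. A *flat minimum* is a point close to an exact minimum at which the trace is nearly stationary along the set of minima. Under the assumptions of [1], flat points near the minima are flat minima. In general the two problems have very different complexities.

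- In Section 3 we find flat points of an arbitrary smooth loss with $\tilde O(\epsilon^{-13/6})$ queries (Theorem 1).
- In Section 4 we prove a matching lower bound for all randomized algorithms (Theorem 2).
- In Section 5 we show that flat minima can be found with a dimension-free number of queries exactly when the growth order is below four (Theorems 3 and 4).

| Setting | Goal | Queries |
|---|---|---|
| No growth assumption | $(\epsilon,\sqrt\epsilon)$-flat point | $\tilde\Theta(\epsilon^{-13/6})$ |
| $f\ge\nu\,\mathrm{dist}^p$, $2\le p<4$ | Flat minimum, fixed flatness tolerance | $\tilde\Theta(\nu^{-2/(4-p)})$ |
| $f\ge c\,\mathrm{dist}^4$ | Flat minimum, constant accuracy | $e^{\Omega(d)}$ |

## 2 Formulating Flat Minima without a Manifold

### 2.1 Losses and Measure of Flatness

Let $\mathcal F$ be the class of functions $f:\mathbb R^d\to[0,\infty)$ such that $\mathcal X^\star=f^{-1}(0)$ is nonempty and $\nabla f,\nabla^2f,\nabla^3f$ are $1$-Lipschitz in operator norm. Other minimum values and Lipschitz constants reduce to this case by shifting and scaling $f$. We write $\mathrm{dist}(x)$ for the distance from $x$ to $\mathcal X^\star$. A *query* at $x$ returns $f(x)$ and $\nabla f(x)$.

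As in [1], flatness is measured by the normalized trace
$$\overline{\mathrm{tr}}(x)=\tfrac1d\operatorname{tr}\nabla^2f(x)=\mathbb E\,\nabla^2f(x)[u,u],\qquad u\sim\mathrm{Unif}(\mathbb S^{d-1}).$$
For $f\in\mathcal F$ we have $|\overline{\mathrm{tr}}|\le1$, and $\nabla\overline{\mathrm{tr}}$ is $1$-Lipschitz.

**Example 1.** Let $f(U,V)=\|\mathcal A(UV^\top-M)\|^2$ with $U,V\in\mathbb R^{m\times k}$. Suppose that $M$ has rank $s<k$ and that $\mathcal A$ is a linear map onto $\mathbb R^n$ with $n>2ms$. Take a factorization of $M$ whose last $k-s$ columns vanish. Up to rotation, the flattest minima in the exact recovery results of [5] have this form.

The Jacobian of the residual has rank at most $2ms$ there, so its range misses some $\mathcal A(gh^\top)$. Putting $tg$ and $th$ in the last columns gives loss $\Theta(t^4)$. A further move of size $O(t^2)$ changes the residual by an element of that range plus $O(t^3)$, so it cannot reach $\mathcal X^\star$. Hence quadratic growth fails, and so does the PL inequality.

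### 2.2 Formal Definitions

For $z\in\mathcal X^\star$, define
$$\mathrm{slope}(z)=\limsup_{z'\to z,\ z'\in\mathcal X^\star}\frac{\max\{\overline{\mathrm{tr}}(z)-\overline{\mathrm{tr}}(z'),\,0\}}{\|z-z'\|},$$
with value $0$ if $z$ is isolated.

**Definition 1 (Flat minima).** A point $x$ is an *$(\epsilon,\gamma)$-flat minimum* if some $z\in\mathcal X^\star$ satisfies $\|x-z\|\le\epsilon$ and $\mathrm{slope}(z)\le\gamma$.

In [1], $z$ is required to be the limit $\Phi(x)$ of the gradient flow, and their assumptions give $\mathrm{slope}(z)=\|\nabla(\overline{\mathrm{tr}}\circ\Phi)(z)\|$. Our upper bound for flat minima holds with $z=\Phi(x)$. Our lower bounds allow any $z$.

**Definition 2 (Flat points).** A point $x$ is an *$(\epsilon,\gamma)$-flat point* if
$$f(x)\le\epsilon^2\qquad\text{and}\qquad\min_{\mu\ge0}\|\nabla\overline{\mathrm{tr}}(x)+\mu\nabla f(x)\|\le\gamma .$$

The second condition says that $\langle\nabla\overline{\mathrm{tr}}(x),u\rangle\ge-\gamma$ for every unit $u$ with $\langle\nabla f(x),u\rangle\le0$.

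In the neighborhood where Assumption 1 of [1] holds, $\partial\Phi(x)\nabla f(x)=0$ and $\|x-\Phi(x)\|=O(\sqrt{f(x)})$. An $(\epsilon,\gamma)$-flat point there is therefore an $(O(\epsilon),O(\gamma+\epsilon))$-flat minimum. Conversely, under that assumption, a minimum $z$ of slope zero is the limit of the $(O(s),O(s))$-flat points $z-s\nabla^2f(z)^+\nabla\overline{\mathrm{tr}}(z)$ as $s\downarrow0$.

## 3 Randomly Smoothed Penalization Finds Flat Points

### 3.1 Main Result

Like [1], we estimate $\nabla\overline{\mathrm{tr}}$ from gradients at randomly perturbed points. We use the symmetric estimator
$$G(x,u)=\rho^{-2}\big(\nabla f(x+\rho u)+\nabla f(x-\rho u)-2\nabla f(x)\big).$$
We then keep the estimate fixed during a long accelerated descent.

> **Algorithm 1 (Randomly Smoothed Penalization).**
> **Input:** $x_0$, parameters $0<\lambda\le R\le1$, and $\gamma,\delta\in(0,1)$.
> Set $r=(\lambda\gamma/2)^{1/3}$, $\rho=\gamma/32$, $K=\lceil800/(\gamma^2R)\rceil$ and $B=\lceil C\gamma^{-2}\log(2K/\delta)\rceil$.
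> For $k=0,\dots,K-1$:
> 1. Let $v_k$ be the average of $G(x_k,u)$ over $B$ independent uniform unit vectors $u$.
> 2. Let $\phi_k(y)=f(y)+\lambda\langle v_k,y-x_k\rangle+\frac\lambda R\|y-x_k\|^2$.
> 3. Let $x_{k+1}=\mathrm{Descend}(\phi_k,x_k,r)$, the routine of Lemma 1.
> 4. If $\|x_{k+1}-x_k\|\le\gamma R/8$, return $x_{k+1}$.

**Theorem 1.** *Let $f\in\mathcal F$, let $\epsilon,\gamma,\delta\in(0,1)$, and suppose $f(x_0)\le\epsilon^2/4$. With probability at least $1-\delta$, Algorithm 1 with $\lambda=\epsilon^2/4$ and $R=1$ returns an $(\epsilon,\gamma)$-flat point after*
$$\tilde O\big(\epsilon^{-4/3}\gamma^{-5/3}+\gamma^{-4}\big)$$
*queries. For $\gamma=\sqrt\epsilon$ this is $\tilde O(\epsilon^{-13/6})$.*

The notation hides only absolute constants and logarithms of $1/\epsilon$, $1/\gamma$ and $1/\delta$.

### 3.2 Proof Sketch of Theorem 1

The full proof is in Appendix B. It has two steps.

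**The inner descent is accelerated.** We use the "convex until proven guilty" principle of [6]. Either accelerated gradient descent behaves as on a convex function, or its iterates expose a line of negative curvature. We need a version whose cost is charged to the decrease actually achieved.

**Lemma 1.** *Let $\phi$ be bounded below, with $3$-Lipschitz gradient and $1$-Lipschitz third derivative, and let $r\in(0,1]$. There is a routine $\mathrm{Descend}(\phi,x,r)$ that returns $y$ with $\phi(y)\le\phi(x)$ and $\|\nabla\phi(y)\|\le r^3$. It uses*
$$O\Big(\Big(1+\frac{\phi(x)-\phi(y)}{r^4}\Big)\frac{\log(2/r)}r\Big)$$
*queries.*

**The decreases telescope.** Every round but the last lowers $f+\lambda\overline{\mathrm{tr}}$ by more than it lowers $\phi_k$. That function can fall by at most $3\lambda$.

**Lemma 2.** *Let $f\in\mathcal F$ and $f(x_0)\le\lambda$. With probability at least $1-\delta$, Algorithm 1 returns $y$ with $f(y)\le4\lambda$ and $\|\nabla\overline{\mathrm{tr}}(y)+\lambda^{-1}\nabla f(y)\|\le\gamma$, after*
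$$\tilde O\Big(\frac1{\gamma r^2}+\frac1{\gamma^2Rr}+\frac1{\gamma^4R}\Big)$$
*queries.*

## 4 No Faster Escape Is Possible

### 4.1 Main Result

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $\epsilon,\gamma\in(0,c]$, the following holds in some dimension $d=\mathrm{poly}(1/\epsilon,1/\gamma)$. For every randomized algorithm making at most $c\,\epsilon^{-4/3}\gamma^{-5/3}$ queries, there is $f\in\mathcal F$ with $f(0)=0$ on which the algorithm returns an $(\epsilon,\gamma)$-flat point with probability at most $1/10$.*

Theorem 1 is thus optimal up to logarithms whenever $\epsilon\le\gamma^{7/4}$. This includes the scaling $\gamma=\sqrt\epsilon$ of [1].

**Why not apply a lower bound for stationary points?** Such a bound concerns one objective with a large initial gap. Here the algorithm starts at a global minimum and may choose the multiplier $\mu$ freely. The hard instance must exclude stationary points of $\overline{\mathrm{tr}}+\mu f$ for all $\mu$ at once.

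### 4.2 Proof Sketch of Theorem 2

The full proof is in Appendix C.

1. We build a curve of minima of length about $1/\gamma$, along which the trace changes at a rate above $\gamma$. The curve turns into a new hidden direction at intervals of length $\ell$.
2. Each direction must be passed through about $1/\ell$ independent random rotations before the next becomes visible. A query advances it by one rotation, so following the curve costs about $1/(\gamma\ell^2)$ queries.
3. Skipping a turn costs about $\ell^4$ in loss. Skipping most turns costs about $\ell^3/\gamma$, which exceeds $\epsilon^2$ once $\ell$ is a large multiple of $(\gamma\epsilon^2)^{1/3}$.

## 5 Quartic Growth Is the Threshold for Flat Minima

### 5.1 Main Results

For $2\le p<4$ and $\nu\in(0,1]$, put $\kappa=\nu^{-2/(4-p)}$. Let $\mathcal F(p,\nu)$ consist of the $f\in\mathcal F$ with
$$f(x)\ge\nu\,\mathrm{dist}(x)^p\quad\text{whenever }\mathrm{dist}(x)\le\kappa^{-1/2}.$$
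For $p=2$, $\kappa$ is the usual condition number. We assume neither a gradient inequality nor any regularity of $\mathcal X^\star$.

**Theorem 3.** *Let $2\le p<4$ and $\alpha=(\nu/288)^{2/(4-p)}$.*

*(a) Every $f\in\mathcal F(p,\nu)$ satisfies $\|\nabla f(x)\|^2\ge2\alpha f(x)$ and $f(x)\ge\alpha\,\mathrm{dist}(x)^2$ whenever $\mathrm{dist}(x)\le\sqrt\alpha$.*

*(b) From any $x_0\in\mathcal X^\star$, an $(\epsilon,\gamma)$-flat minimum can be found with probability $1-\delta$ using $\tilde O(\kappa\gamma^{-8/3}+\sqrt\kappa\,\gamma^{-4})$ queries. The hidden factors depend on $p$ and are logarithmic in $\kappa,1/\epsilon,1/\gamma,1/\delta$.*

*(c) If $\gamma\le c$ and $\epsilon\le\kappa^{-1/2}\le c$, then in a suitable dimension every randomized algorithm needs $\Omega(\kappa/\gamma)$ queries to do so with probability above $1/10$ on all of $\mathcal F(p,\nu)$.*

Part (a) repairs the remark in [1]: the PL inequality follows from smoothness together with growth of any order below four. Parts (b) and (c) identify the exponent $2/(4-p)$, which diverges as $p\to4$.

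**Theorem 4.** *There is an absolute constant $c>0$ such that, for every $d=2N+2$, some family of losses in $\mathcal F$ has the following properties. Each loss satisfies $f\ge c\,\mathrm{dist}^4$ wherever $\mathrm{dist}\le1$. Its stationary points are all global minima, and they form a line through the origin. Every randomized algorithm making $n$ queries finds a $(c,c)$-flat minimum with probability at most $2(n+1)e^{-N/8}$ on some member of the family.*

**Remark 1 (An artifact of the oracle model?).** The problem is also NP-hard for explicit least squares with quadratic predictors. Given a positive 1-in-3-SAT instance on $m$ variables, let $f$ be the sum of the squares of $(1+t)w$, of all $x_i^2-t^2$, and of $x_i+x_j+x_k+t$ for all clauses. The origin is a minimum, and each minimum with $t\ne0$ gives a satisfying assignment $x/t$.

If the instance is satisfiable, the minima with $|t|<1$ form line segments through the origin. On them the trace is $16mt^2+2(1+t)^2$ plus a constant. The slope therefore exceeds $(m+2)^{-3/2}$ for $|t|\le1/(18m)$. So the signs of any $(1/(18m),(m+2)^{-3/2})$-flat minimum give a satisfying assignment.

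### 5.2 Proof Sketch of Theorems 3 and 4

The full proofs are in Appendix D. The key point is that nonnegativity controls the third derivative at a minimum.

**Lemma 3.** *Let $f\in\mathcal F$, $z\in\mathcal X^\star$, $H=\nabla^2f(z)$ and $x=z+v$. Put $h=\sqrt{H[v,v]}$ and $s=\|v\|^2$. Then*

*(a) $|f(x)-h^2/2|\le\frac{\sqrt3}6hs+\frac1{24}s^2$ and $|\langle\nabla f(x),v\rangle-h^2|\le\frac{\sqrt3}2hs+\frac16s^2$;*

*(b) $f(x)\le(h+s)^2/2$ and $h\le\max\{s,\sqrt{6f(x)}\}$;*

*(c) $|\langle\nabla f(x),u\rangle|\le\sqrt{2f(x)}\,\|v\|+\|v\|^3$ for every unit $u\in\ker H$.*

Suppose that $H$ had a tiny positive eigenvalue. Moving along its eigenvector would give a loss of quartic size. Growth of order $p<4$ would then force another minimum in nearly that direction, which (b) forbids. This yields a spectral gap and the PL inequality. By (c), gradients near $\mathcal X^\star$ are then almost normal to it, so Lemma 2 produces a flat minimum.

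At $p=4$ the argument fails. A loss can look like $\|x\|^4$ near the origin while hiding a line of minima inside a cone of exponentially small measure.

## 6 Related Work and Future Work

The closest work is [1]. Damian, Ma and Lee [7] show that label noise finds stationary points of a regularized loss under a Kurdyka–Łojasiewicz inequality, and [8] treats convex losses. Symmetric perturbations for regularizing the trace appear in [9]. Definition 2 is an approximate KKT condition [10], and similar conditions are studied in simple bilevel optimization [11]. Theorem 1 combines these ideas with the acceleration scheme of [6].

Our hard instance uses gated chains in the manner of [12]. Linking path quadratics through block averages follows the block-chain idea in recent lower bounds under higher-order smoothness [13]. The Hessian-Lipschitz case was extended to randomized algorithms in [14]. Our exposure argument for random rotations is related to the block Krylov reduction of [15]. An $\Omega(\kappa)$ bound for minimizing PL functions appears in [16], whereas our algorithms start at a minimum. Remark 1 is in the spirit of [17].

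The PL inequality, quadratic growth and the Morse–Bott property are equivalent for $C^2$ functions [18]. Theorem 3(a) adds every growth order below four, with dimension-free constants. The use of nonnegativity at the quartic scale goes back to Fefferman and Phong [19]. Degenerate growth in factorized models is studied in [20, 21].

Several questions remain. Unlike [1], we use function values, assume the higher derivative bounds globally, and consider only global minima. Both of our definitions are first-order, so neither certifies a local minimum of the trace. The optimal power of $\gamma$ in Theorem 3 is not determined here. It would also be useful to know which architectures avoid the obstruction of Theorem 4.

## References

[1] K. Ahn, A. Jadbabaie, S. Sra. How to escape sharp minima with random perturbations. ICML, 2024.

[2] Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? ICLR, 2022.

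[3] K. Wen, T. Ma, Z. Li. How does sharpness-aware minimization minimize sharpness? ICLR, 2023.

[4] F. Caporali, J. Altschuler, B. Hanin. A new algorithmic approach for finding flat minima: critically damped Polyak stepsizes. arXiv:2611.26475.

[5] L. Ding, D. Drusvyatskiy, M. Fazel, Z. Harchaoui. Flat minima generalize for low-rank matrix recovery. Information and Inference, 2024.

[6] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. ICML, 2017.

[7] A. Damian, T. Ma, J. Lee. Label noise SGD provably prefers flat global minimizers. NeurIPS, 2021.

[8] L. Zhang et al. Zeroth-order optimization finds flat minima. arXiv:2506.05454.

[9] H. R. Zhang, D. Li, H. Ju. Noise stability optimization for finding flat minima. arXiv:2306.08553.

[10] R. Andreani, G. Haeser, J. M. Martínez. On sequential optimality conditions for smooth constrained optimization. Optimization, 2011.

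[11] J. Cao, R. Jiang, E. Yazdandoost Hamedani, A. Mokhtari. On the complexity of finding stationary points in nonconvex simple bilevel optimization. 2025.

[12] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I, II. Mathematical Programming, 2020, 2021.

[13] D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. Preprint, 2026.

[14] H. Zhang et al. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245.

[15] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. FOCS, 2023.

[16] P. Yue, C. Fang, Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. COLT, 2023.

[17] K. Murty, S. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. Mathematical Programming, 1987.

[18] Q. Rebjock, N. Boumal. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. Mathematical Programming, 2025.

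[19] C. Fefferman, D. H. Phong. On positivity of pseudo-differential operators. PNAS, 1978.

[20] D. Davis, D. Drusvyatskiy, L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. 2024.

[21] A. Elhishi, C. Roux, A. d'Aspremont. Sharp worst-case Kurdyka–Łojasiewicz exponents for deep matrix factorization. arXiv:2612.01289.

# Appendix

## A Preliminaries

The letters $c,C$ denote positive absolute constants. We fix two $C^\infty$ functions on $\mathbb R$.

- The step $\psi$ is nondecreasing, equals $0$ on $(-\infty,1/4]$, and equals $1$ on $[1/2,\infty)$. We put $M=\max\psi'\ge4$.
- The clip $\sigma$ is odd, satisfies $0\le\sigma'\le1$, is the identity on $[-2,2]$, and is constant on $[3,\infty)$. Thus $|\sigma(s)|\le\min\{|s|,3\}$.

We use one published result.

**Fact 1** ([6, Proposition 1]). *Let $g$ have an $L$-Lipschitz gradient, let $0<\mu\le L$, and put $Q=L/\mu$. Starting from $z_0=y_0$, iterate*
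$$y_{j+1}=z_j-\tfrac1L\nabla g(z_j),\qquad z_{j+1}=y_{j+1}+\tfrac{\sqrt Q-1}{\sqrt Q+1}(y_{j+1}-y_j).$$
*Fix $w$. Suppose that for all $j<n$ and both $u\in\{y_j,w\}$,*
$$g(u)\ge g(z_j)+\langle\nabla g(z_j),u-z_j\rangle+\tfrac\mu2\|u-z_j\|^2.\tag{1}$$
*Then $g(y_n)-g(w)\le(1-Q^{-1/2})^n\big(g(y_0)-g(w)+\frac\mu2\|w-y_0\|^2\big)$.*

The next two lemmas, and Lemmas 1 and 3, are proved in Appendix E.

**Lemma 4.** *Let $h:\mathbb R\to\mathbb R$ have a $1$-Lipschitz third derivative. If $h''(s_0)\le-r^2$ for some $|s_0|\le r/3$, then $h(s)\le h(0)-r^4/2$ for some $s\in\{\pm r,\pm2r\}$.*

**Lemma 5.** *In Algorithm 1, $\|v_k\|\le1$ always. With probability at least $1-\delta$, $\|v_k-\nabla\overline{\mathrm{tr}}(x_k)\|\le\gamma/32$ in every round.*

## B Proof of Theorem 1

*Proof of Lemma 2.* We work on the event of Lemma 5. Put
$$P=f+\lambda\overline{\mathrm{tr}},\qquad s_k=\|x_{k+1}-x_k\|,\qquad D_k=\phi_k(x_k)-\phi_k(x_{k+1})\ge0 .$$
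Since $\nabla\overline{\mathrm{tr}}$ is $1$-Lipschitz and $R\le1$,
$$P(x_{k+1})-P(x_k)\le-D_k+\lambda\Big(\frac{\gamma s_k}{32}-\frac{s_k^2}{2R}\Big).$$
If $s_k>\gamma R/8$, the bracket is at most $-s_k^2/(4R)\le-\gamma^2R/256$. Otherwise it is at most $1$, and the algorithm returns.

We have $P(x_0)\le2\lambda$ and $P\ge-\lambda$. Hence at most $768/(\gamma^2R)$ rounds fail to return, and the algorithm returns some $y=x_{k+1}$. Summing over rounds gives $\sum_kD_k\le4\lambda$ and $P(y)\le3\lambda$. Therefore $f(y)\le4\lambda$.

In the last round, Lemma 1 gives
$$\|\nabla f(y)+\lambda\nabla\overline{\mathrm{tr}}(y)\|\le r^3+\lambda\Big(\frac{2s_k}R+s_k+\frac\gamma{32}\Big)\le\lambda\gamma .$$

All calls to Descend together cost $\tilde O((K+\lambda/r^4)/r)$ queries, and $\lambda/r^4=2/(\gamma r)$. The estimates $v_k$ cost $O(KB)$ queries. $\square$

For Theorem 1, take $\lambda=\epsilon^2/4$ and $R=1$. The output is an $(\epsilon,\gamma)$-flat point. The first term in Lemma 2 equals $4\epsilon^{-4/3}\gamma^{-5/3}$. The second term is at most the first if $r\le\gamma$, and at most the third otherwise. $\blacksquare$

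## C Proof of Theorem 2

### C.1 The Chain

Fix $\ell\in(0,1]$. Let $m=\lfloor1/\ell\rfloor$ and $T=\lfloor c_1/(\gamma\ell)\rfloor$, where $c_1$ is chosen in Lemma 7. Assume $\gamma\le c_1/16$, so that $T\ge c_1/(2\gamma\ell)\ge8/\ell$. The integer $N>T$ is chosen in Lemma 8.

For $X=(X_1,\dots,X_{3m})\in(\mathbb R^N)^{3m}$, put
$$a=\frac1{\sqrt m}\sum_{i\le m}X_i,\qquad b=\frac1{\sqrt m}\sum_{i>2m}X_i,\qquad\xi=1-\psi\Big(\frac{\|X\|^2}{(20T)^2}\Big).$$
Then $\xi=1$ for $\|X\|\le10T$, and $\xi=0$ near every $X$ with $\|X\|\ge15T$. We write $a_j,b_j$ for the coordinates of $a,b$, and set $b_0=1$.

For $\tau\in\mathbb R$, let $\psi_j=\psi(|\tau|-j+1)$ if $1\le j\le T$, and $\psi_j=0$ if $j>T$. With $\Lambda=250M$, define
$$S(\tau,X)=\sum_{i\le m}\|X_i\|^2+\Lambda m^2\sum_{i<3m}\|X_{i+1}-X_i\|^2+\sum_{j\le T}\Big(\psi_j^2-2\xi\,\psi_j\,\psi(b_{j-1})\,\sigma(a_j)\Big).$$
Let $\Psi=(\psi_j)_{j\le N}$, and let $X^\star(\tau)$ have all blocks equal to $\Psi/\sqrt m$.

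**Lemma 6.** *We have $S(\tau,X^\star(\tau))=0$ and $S\ge\frac1{12}\|X-X^\star(\tau)\|^2$. Wherever $S\le T$, we have $|\partial_\tau S|\le C_1\|\nabla_XS\|$ with $C_1=800M^2$.*

*Proof.* Put $Y_i=X_i-a/\sqrt m$. Then $S=Q(Y)+\sum_{j\le N}U_j$, where
$$Q(Y)=\sum_{i\le m}\|Y_i\|^2+\Lambda m^2\sum_{i<3m}\|Y_{i+1}-Y_i\|^2,$$
$$U_j=a_j^2+\psi_j^2-2\xi\psi_j\psi(b_{j-1})\sigma(a_j).\tag{2}$$
The first $m$ blocks of $Y$ sum to zero, so each $\|Y_i\|$ is at most $\sum_{i'}\|Y_{i'+1}-Y_{i'}\|$. Cauchy–Schwarz gives $Q(Y)\ge\Lambda\|Y\|^2/9$. Considering $a_j\ge0$ and $a_j<0$ separately gives $U_j\ge\frac12(a_j-\psi_j)^2$. Since
$$\|X-X^\star\|^2\le2\|Y\|^2+6\|a-\Psi\|^2,$$
the lower bound on $S$ follows.

At $X^\star$ we have $Y=0$, $a=b=\Psi$ and $\xi=1$. Moreover, $\psi_j>0$ implies $b_{j-1}=1$ there. Hence $S=0$.

Now suppose $S\le T$. Then $\|X\|\le\sqrt{12T}+\sqrt{3T}<10T$, so $\xi\equiv1$ nearby. At most one index $j_*$ has $\partial_\tau\psi_{j_*}\ne0$. If there is none, then $\partial_\tau S=0$. Otherwise
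$$\partial_\tau S=2\,\partial_\tau\psi_{j_*}\cdot\big(\psi_{j_*}-\psi(b_{j_*-1})\sigma(a_{j_*})\big),\tag{3}$$
which has absolute value at most $8M$. We may therefore assume $\|\nabla_XS\|\le\eta:=1/(100M)$.

Fix $j\le T$ and differentiate in the direction $Z_i=Y_{i,j}e_j$. This fixes $a$ and changes $b_j$ at rate $b_j-a_j$, where $|b_j-a_j|\le\|Z\|$. We obtain
$$\tfrac{2\Lambda}9\|Z\|^2-6M\|Z\|\le\eta\|Z\|,\qquad\text{so}\qquad|b_j-a_j|\le\tfrac18 .$$

Next differentiate in the direction with all blocks equal to $e_j/\sqrt m$, which has norm $\sqrt3$. The derivative is $2d_j$, where
$$d_j=a_j-\psi_j\psi(b_{j-1})\sigma'(a_j)-\psi_{j+1}\psi'(b_j)\sigma(a_{j+1}),\qquad|d_j|\le\|\nabla_XS\|\le\eta .$$
If $a_j<0$, then $\psi'(b_j)=0$, and so $a_j\ge-\eta$. Thus $a_j\ge-\eta$ for all $j\le T$, and consequently
$$a_j\ge\psi_j\psi(b_{j-1})\sigma'(a_j)-(M+1)\eta .$$
If $\psi_j=\psi(b_{j-1})=1$, this forces $a_j\ge3/4$, and hence $\psi(b_j)=1$. Since $\psi_j=1$ for $j<j_*$, induction gives $\psi(b_{j_*-1})=1$.

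Finally, $\psi_{j_*+1}=0$. Therefore $|a_{j_*}|\le1+\eta$ and $d_{j_*}=a_{j_*}-\psi_{j_*}$. By (3), $|\partial_\tau S|\le2M|d_{j_*}|\le2M\|\nabla_XS\|$. $\square$

### C.2 The Loss

Let $O_1,\dots,O_{3m}$ be orthogonal $N\times N$ matrices. The variables are $t\in\mathbb R$, $x=(x_1,\dots,x_{3m})$ and $w\in\mathbb R^D$. Put $d_0=1+3mN$, $D=\lceil d_0/\gamma\rceil$ and $d=d_0+D$. With $\tau=t/\ell$ and $X_i=O_i^\top x_i/\ell$, define
$$f(t,x,w)=c_0\Big[\ell^4S(\tau,X)+W\Big(\frac t{\ell T},w\Big)\Big],\qquad W(s,w)=\|w\|^2+\tfrac16\sigma(s)\sigma(\|w\|^2).\tag{4}$$
Note that $W\ge\|w\|^2/2$.

**Lemma 7.** *For suitable absolute constants $c_0,c_1\in(0,1]$, the following hold.*

*(a) $f\in\mathcal F$, $f(0)=0$, and $f\ge\frac{c_0\ell^2}{12}\mathrm{dist}^2$.*

*(b) If $|t|\le2\ell T$, $S\le T$ and $\|w\|\le1$, then $\|\nabla\overline{\mathrm{tr}}+\mu\nabla f\|\ge2\gamma$ for every $\mu\in\mathbb R$.*

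*(c) Every minimum with $|t|\le2\ell T$ has slope at least $2\gamma$.*

*Proof.* (a) Consider $\Gamma=\sum_{j\le T}\psi_j\psi(b_{j-1})\sigma(a_j)$. Its summands use disjoint pairs $(b_{j-1},a_j)$, at most one of them varies with $\tau$ locally, and the map $X\mapsto(a,b)$ has norm one. Hence $|\Gamma|\le3T$, $\|\nabla\Gamma\|\le C\sqrt T$, and the derivatives of $\Gamma$ of orders two to four are bounded by $C$. The last bound also holds for $\sum_j\psi_j^2$.

Since $\|\nabla^j\xi\|\le CT^{-j}$ for $j\le4$, the product rule gives
$$\|\nabla^2S\|\le Cm^2,\qquad\|\nabla^3S\|\le C,\qquad\|\nabla^4S\|\le C .$$
We have $m\ell\le1$ and $\ell T\ge1$, and $\sigma(\|w\|^2)$ is constant for $\|w\|^2\ge3$. So the bracket in (4) has derivatives of orders two to four bounded by an absolute constant independent of $c_1$. Choose $c_0$ accordingly. The other claims in (a) follow from Lemma 6.

(b) The $w$-block contributes $2c_0D\big(1+\frac16\sigma(t/(\ell T))\big)$ to the trace. Each of the other $d_0$ diagonal entries of the Hessian has gradient of norm at most one. Hence
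$$\|\nabla\overline{\mathrm{tr}}-\beta e_t\|\le\frac{d_0}d\le\gamma,\qquad\text{where }\ \beta=\frac Dd\cdot\frac{c_0}{3\ell T}\ge\frac{c_0\gamma}{6c_1}.$$
Choose $c_1$ so that $\beta\ge3(C_1+2)\gamma$.

We have $|\partial_sW|\le\|w\|\le\|\nabla_wW\|$. Together with Lemma 6, this gives $|\partial_tf|\le(C_1+1)\|\nabla_{(x,w)}f\|$. Thus $e_t$ is at distance at least $1/(C_1+2)$ from the span of $\nabla f$, which proves (b).

(c) The minima form the smooth curve $X=X^\star(\tau)$, $w=0$. Its unit tangent has $t$-component at least $(1+3M^2)^{-1/2}\ge1/(C_1+2)$. Apply the estimate of $\nabla\overline{\mathrm{tr}}$ from (b). $\square$

### C.3 Queries Advance Slowly

**Lemma 8.** *Let the $O_i$ be independent and Haar distributed, and let $N=\lceil Cm^2T^4\rceil$ with $C$ large. With probability at least $9/10$, the output of any algorithm making at most $mT/8$ queries satisfies $\xi\,\psi(b_j)=0$ for all $T/4\le j\le T$.*

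*Proof.* Count the output as one more query, so that there are $n=\lfloor mT/8\rfloor+1\le mT/4$ rounds. We expose the rotations gradually. Let $V_i$ be the subspace on which $O_i$ has been exposed, initially $\{0\}$. Given everything exposed so far, the $O_i$ are independent and uniform among the orthogonal maps with those restrictions.

In round $s$, we first compute $X_i=O_i^\top x_i/\ell$. If $x_i$ has a nonzero component orthogonal to $O_iV_i$, the preimage of that component has a uniform direction in $V_i^\perp$. We generate this direction by projecting a fresh standard Gaussian vector $g_{s,i}$ onto $V_i^\perp$. This enlarges $V_i$ to $V_i+\mathrm{span}(g_{s,i})$.

The vector $\nabla_{X_i}S$ is now determined. We expose its image under $O_i$ and add the vector to $V_i$. These steps determine the whole answer to the query.

Draw all $3mn$ Gaussian vectors in advance, and let $\mathcal G$ be their span. Put $E_J=\mathrm{span}(e_1,\dots,e_J)$. The orthogonal projectors satisfy $\mathbb E\|P_{E_T}P_{\mathcal G}\|_F^2=3mnT/N$. By Markov's inequality, with probability at least $9/10$,
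$$\|P_{E_T}g\|\le\frac{\|g\|}{200T}\qquad\text{for all }g\in\mathcal G .$$
We work on this event. If $v=e+g$ with $e\in E_J$, $g\in\mathcal G$ and $J\le T$, then $\|v\|\ge\|P_{E_T^\perp}g\|\ge\|g\|/2$. Hence
$$|v_j|\le\frac{\|v\|}{100T}\qquad\text{for }v\in E_J+\mathcal G\text{ and }J<j\le T.\tag{5}$$

Define
$$h(i)=\min\{\max\{i-m,0\},m\},\qquad J(s,i)=\max\{0,\lceil(s-h(i))/m\rceil\}.$$
We claim that $V_i\subseteq E_{J(s,i)}+\mathcal G$ after round $s$. This is clear for $s=0$.

Suppose that it holds after round $s-1$. In round $s$ we then have $X_i\in E_{J(s-1,i)}+\mathcal G$. In particular, $b\in E_J+\mathcal G$ with $J=J(s-1,3m)<T/4$. If $\|X\|\ge15T$, then $\xi$ vanishes nearby. Otherwise, (5) gives $|b_j|<1/4$ for $J<j\le T$. In both cases,
$$\xi\,\psi(b_j)\text{ vanishes near }X\text{ for all }J<j\le T.\tag{6}$$

It follows that $\nabla_{X_i}S$ is a combination of $X_i$ and its neighboring blocks, plus a vector of $E_{J+1}$ if $i\le m$, or of $E_J$ if $i>2m$. Now $J(s-1,i')\le J(s,i)$ whenever $|i-i'|\le1$. For $i\le m$ we also have $J+1\le\lceil s/m\rceil=J(s,i)$. This proves the claim.

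Statement (6) in the last round is the lemma. $\square$

### C.4 Putting Things Together

Choose $\ell$ so that $c_0c_1\ell^3/(8\gamma)=\epsilon^2$. For small $\epsilon,\gamma$ we have $\ell\le1$ and $\epsilon^2\le c_0/2$.

Since $\epsilon^2\le c_0\ell^4T/4$, every $(\epsilon,\gamma)$-flat point has $S\le T/4$ and $\|w\|\le1$. By Lemma 7(b), it has $|t|>2\ell T$. Thus $\psi_j=1$ for all $j\le T$.

If such a point satisfied the conclusion of Lemma 8, then (2) would give $U_j\ge1$ for all $T/4+1\le j\le T$. This would imply $S\ge3T/4-1>T/4$, a contradiction.

So an algorithm with $mT/8$ queries succeeds with probability at most $1/10$ on average over the rotations, and hence for some fixed choice of them. Finally,
$$mT=\Omega\Big(\frac1{\gamma\ell^2}\Big)=\Omega\big(\epsilon^{-4/3}\gamma^{-5/3}\big).\qquad\blacksquare$$

## D Proofs of Theorems 3 and 4

### D.1 Proof of Theorem 3(a)

**A spectral gap.** Let $z\in\mathcal X^\star$. Let $u$ be a unit eigenvector of $H=\nabla^2f(z)\succeq0$ with eigenvalue $25t^2$, where $t>0$. Suppose that $t\le\sqrt\alpha$.

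Lemma 3(b) gives $f(z+tu)\le18t^4$. Since $t^{4-p}\le\nu/288$, the growth condition gives a minimum $z'$ with
$$\|z'-z-tu\|\le(18t^4/\nu)^{1/p}\le t/2 .$$
For $v=z'-z$ we get $\sqrt{H[v,v]}\ge5t\langle u,v\rangle\ge\frac52t^2$, while $\|v\|^2\le\frac94t^2$. This contradicts Lemma 3(b), because $f(z')=0$. So every nonzero eigenvalue of $H$ exceeds $25\alpha$.

**The inequalities.** Let $0<\mathrm{dist}(x)\le\sqrt\alpha$. Let $z$ be a nearest minimum, and put $v=x-z$.

For unit $u\in\ker H$ we have $f(z+tu)\le t^4/2$. Since $p<4$, there are minima of the form $z+tu+o(t)$ as $t\to0$ from either side. The minimality of $\|x-z\|$ then gives $\langle v,u\rangle=0$.

In the notation of Lemma 3, it follows that $h\ge5\sqrt\alpha\|v\|\ge5s$. Lemma 3(a) now gives
$$\tfrac13h^2\le f(x)\le\tfrac23h^2,\qquad\|\nabla f(x)\|\ge\frac{4h^2}{5\|v\|}\ge4\sqrt\alpha\,h .$$
Both claims follow. $\blacksquare$

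### D.2 Proof of Theorem 3(b)

Run Algorithm 1 with tolerance $\gamma/2$, $\lambda=\gamma\alpha^{3/2}/200$ and $R=\sqrt\alpha/4$.

**The iterates stay near the minima.** We show by induction that $f(x_k)\le18\lambda^2/\alpha$ and $\mathrm{dist}(x_k)\le\sqrt\alpha/2$. Both hold at $x_0$.

Put $s=\|x_{k+1}-x_k\|$. Since $\phi_k(x_{k+1})\le f(x_k)\le2\lambda R$ and $\|v_k\|\le1$, we have $s^2/R-s\le2R$. Thus $s\le2R$, and $\mathrm{dist}(x_{k+1})\le\sqrt\alpha$. Also,
$$\|\nabla f(x_{k+1})\|\le r^3+\lambda+2\lambda s/R\le6\lambda .$$
Part (a) gives $f(x_{k+1})\le18\lambda^2/\alpha$ and $\mathrm{dist}(x_{k+1})\le5\lambda/\alpha\le\sqrt\alpha/2$.

**Refinement.** From the output $y$, take $\lceil2\alpha^{-1}\log(1/\epsilon)\rceil$ gradient steps with step size one, reaching $x$.

While the PL inequality holds, each step lowers $f$ by at least $\frac12\|\nabla f\|^2\ge\alpha f$. The length of the step is therefore at most $\sqrt{8/\alpha}$ times the decrease of $\sqrt f$. The same length bound holds for gradient flow. So the path from $y$ through $x$ to $z=\Phi(x)$ has length at most
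$$\sqrt{8f(y)/\alpha}\le12\lambda/\alpha=0.06\,\gamma\sqrt\alpha .$$
In particular, it never leaves the region of part (a). Hence $z\in\mathcal X^\star$ and $\|x-z\|\le\sqrt{8f(x)/\alpha}\le\epsilon$.

**The slope is small.** For a unit vector $u\in\ker\nabla^2f(z)$, Lemma 3(c) gives
$$|\langle\nabla f(y),u\rangle|\le\frac{72\lambda^2}{\alpha^{3/2}}+\frac{1728\lambda^3}{\alpha^3}\le0.41\lambda\gamma .$$
By Lemma 2,
$$|\langle\nabla\overline{\mathrm{tr}}(z),u\rangle|\le\gamma/2+0.41\gamma+\|y-z\|\le\gamma .$$
By Lemma 3(b), every limit of directions $(z'-z)/\|z'-z\|$ with $z'\to z$ in $\mathcal X^\star$ lies in that kernel. Therefore $\mathrm{slope}(z)\le\gamma$.

Since $r=\Theta(\gamma^{2/3}\sqrt\alpha)$ and $1/\alpha=288^{2/(4-p)}\kappa$, Lemma 2 gives the stated number of queries. $\blacksquare$

### D.3 Proof of Theorem 3(c)

Use the loss (4) with $c_0\ell^2/12=1/\kappa$. For $\mathrm{dist}\le\kappa^{-1/2}$, Lemma 7(a) gives $f\ge\kappa^{-1}\mathrm{dist}^2\ge\nu\,\mathrm{dist}^p$. So $f\in\mathcal F(p,\nu)$.

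By Lemma 7(c), a minimum of slope at most $\gamma$ has $|t|>2\ell T$. It therefore has $b_T=1$ and $\|X\|=\sqrt{3T}$. Any point within distance $\epsilon\le\ell/2$ of it has $\xi\,\psi(b_T)=1$. By Lemma 8, finding such a point with probability above $1/10$ takes more than $mT/8=\Omega(\kappa/\gamma)$ queries. $\blacksquare$

### D.4 Proof of Theorem 4

Let $u\in\mathbb R^N$ be a unit vector. The variables are $t\in\mathbb R$, $x\in\mathbb R^N$ and $w\in\mathbb R^{N+1}$. Put $\varrho^2=t^2+\|x\|^2$, take $W$ from (4), and define
$$q(t,x)=\frac{\varrho^4}{6(1+\varrho^2)}\,\sigma\Big(\frac{6\|x-tu\|^2}{\varrho^2}\Big),\qquad f=c_2\big(q(t,x)+W(t,w)\big),$$
with $q(0,0)=0$.

**Smoothness.** The ratio $\|x-tu\|^2/\varrho^2=1-2t\langle x,u\rangle/\varrho^2$ lies in $[0,2]$. Its $j$-th derivative is $O(\varrho^{-j})$, uniformly in $N$. Thus, for $j\le4$, $\|\nabla^jq\|$ is $O(\varrho^{4-j})$ when $\varrho\le1$ and $O(\varrho^{2-j})$ when $\varrho\ge1$. So $f\in\mathcal F$ for a small absolute constant $c_2$.

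**Growth and stationary points.** The minima form the line $\{(t,tu,0):t\in\mathbb R\}$. Let $s\le1$ be the distance from $(t,x)$ to the line $x=tu$. Since $s\le\min\{\varrho,\|x-tu\|\}$,
$$q\ge\frac{\varrho^2\|x-tu\|^2}{6(1+\varrho^2)}\ge\frac{s^4}{12}.$$
Together with $W\ge\|w\|^2/2$, this gives $f\ge c_2\,\mathrm{dist}^4/24$ for $\mathrm{dist}\le1$.

At a stationary point, $\nabla_wW=0$ forces $w=0$, and then $\nabla q=0$. The radial derivative of $q$ is positive wherever $q>0$. So the point is a global minimum.

**Flat minima reveal $u$.** On the line of minima, direct computation gives
$$\overline{\mathrm{tr}}=c_2\Big(\frac{2t^2}{1+2t^2}+1+\frac{\sigma(t)}6\Big).$$
For $|t|\le1/48$, its derivative in $t$ is at least $c_2/12$, so the slope exceeds $c_2/17$. Take $c=\min\{c_2/24,1/100\}$. The $x$-part of any $(c,c)$-flat minimum then lies within $|t|/2$ of some $tu$ with $t\ne0$. Hence it satisfies
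$$|\langle x,u\rangle|>\|x\|/2.\tag{7}$$

**Queries do not reveal $u$.** If (7) fails at a query and $\varrho>0$, the argument of $\sigma$ in $q$ is at least $3$. So the answer agrees with that of the function obtained by replacing $q$ with $\sigma(3)\varrho^4/(6+6\varrho^2)$. The same holds when $\varrho=0$. That function does not depend on $u$.

Run the algorithm on that function, and draw $u$ uniformly and independently. Each of the $n$ queries, and the output, satisfies (7) with probability at most $2e^{-N/8}$, by the spherical cap bound. If none does, the run on $f$ is identical and fails. A union bound and averaging over $u$ finish the proof. $\blacksquare$

## E Proof of Auxiliary Lemmas

### E.1 Proof of Lemma 1

Descend repeats the following *probe* from its current point $x$.

Let $g=\phi+r^2\|\cdot-x\|^2$. Run the iteration of Fact 1 from $y_0=x$, with $L=5$ and $\mu=r^2$, for $n=\lceil5r^{-1}\log(2/r)\rceil$ steps. Put $w=y_n-\nabla g(y_n)/5$. The *candidates* are $y_0,\dots,y_n$, the point $w$, and all points
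$$u+s\,\frac{z_j-u}{\|z_j-u\|},\qquad j<n,\quad u\in\{x,y_j,w\}\setminus\{z_j\},\quad s\in\{\pm r,\pm2r\}.$$
If some candidate has $\phi$-value at most $\phi(x)-r^4/144$, move there and probe again. Otherwise return $y_n$.

A probe costs $O(n)$ queries, and every probe but the last lowers $\phi$ by at least $r^4/144$. It remains to analyze the last probe.

Call $u$ *low* if $g(u)\le\phi(x)$. A low candidate satisfies
$$r^2\|u-x\|^2\le\phi(x)-\phi(u)<r^4/144,$$
so $\|u-x\|\le r/12$.

Suppose that $y_0,\dots,y_j$ are low and that $u\in\{x,y_j,w\}$ is low. Then $\|z_j-x\|\le r/4$ and $\|z_j-u\|\le r/3$. If (1) failed, the second derivative of $\phi$ along the segment $[u,z_j]$ would be below $-r^2$ somewhere. Lemma 4 would then give a candidate of value at most $\phi(x)-r^4/2$, which is impossible in the last probe. So (1) holds.

Fact 1 with comparator $x$ now shows inductively that every $y_j$ is low. By smoothness, $g(w)\le g(y_n)-\|\nabla g(y_n)\|^2/10$, so $w$ is low as well. Fact 1 with comparator $w$ gives
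$$\tfrac1{10}\|\nabla g(y_n)\|^2\le e^{-nr/\sqrt5}\big(\phi(x)-\phi(w)\big)\le\frac{r^6}{144}.$$
Therefore $\|\nabla\phi(y_n)\|\le r^3/2+2r^2\cdot r/12\le r^3$, and $\phi(y_n)\le\phi(x)$. $\square$

### E.2 Proof of Lemma 3

Let $\mathcal T=\nabla^3f(z)$. For every real $t$,
$$0\le f(z+tv)\le\tfrac12t^2h^2+\tfrac16t^3\mathcal T[v,v,v]+\tfrac1{24}t^4s^2 .$$
After dividing by $t^2$, the discriminant condition gives
$$|\mathcal T[v,v,v]|\le\sqrt3\,hs.\tag{8}$$
Part (a) follows by Taylor expansion.

The first claim in (b) follows from (a). If $h\ge s$, then (a) gives $f(x)\ge\big(\frac12-\frac{\sqrt3}6-\frac1{24}\big)h^2\ge h^2/6$. This proves the second claim.

For (c), note that $\mathcal T[u,u,u]=0$ by (8). Apply (8) to the two vectors $\|v\|u\pm v$. Both have the same value of $h$ as $v$, and their squared norms sum to $4s$. Adding the two cubic forms gives
$$6\|v\|\,|\mathcal T[u,v,v]|\le4\sqrt3\,hs .$$
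Since $Hu=0$, Taylor expansion yields
$$|\langle\nabla f(x),u\rangle|\le\frac{h\|v\|}{\sqrt3}+\frac{\|v\|^3}6 .$$
Now use (b). $\square$

### E.3 Proof of Lemma 4

Consider the law with mass $1/3$ at $2r$ and $2/3$ at $-r$. Its first four moments are $0$, $2r^2$, $2r^3$ and $6r^4$. Since $|s_0|\le r/3$, some mixture of this law and its reflection has moments $0$, $2r^2$, $6r^2s_0$ and $6r^4$. For $Z$ with that distribution,
$$\mathbb E\,h(Z)-h(0)\le r^2\big(h''(0)+s_0h'''(0)\big)+\frac{r^4}4\le r^2\Big(h''(s_0)+\frac{s_0^2}2\Big)+\frac{r^4}4\le-\frac{r^4}2 .\qquad\square$$

### E.4 Proof of Lemma 5

The Lipschitz continuity of $\nabla^2f$ gives $\|G(x,u)\|\le1$. That of $\nabla^3f$ gives $\|G(x,u)-\nabla^3f(x)[u,u]\|\le\rho/3$. Since $\mathbb E\,\nabla^3f(x)[u,u]=\nabla\overline{\mathrm{tr}}(x)$, the bias of $v_k$ is at most $\gamma/96$.

Condition on $x_k$. The random variable $\|v_k-\mathbb Ev_k\|$ has mean at most $B^{-1/2}$, and it changes by at most $2/B$ when one sample changes. By McDiarmid's inequality, it exceeds $\gamma/48$ with probability at most $\delta/K$, provided the constant in $B$ is large enough. A union bound over the rounds completes the proof. $\square$
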